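# Learning Lattices and Horn Formulas with Fewer Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm that learns Horn formulas with $m$ implications over $n$ variables from an expected $O(m^2n\log\log m/\log m)$ membership and equivalence queries. Its hypotheses never have more implications than the target. Without the time restriction it needs $O(m^2n/\log m)$ queries, which we prove optimal for such hypotheses when $n\le m\le 2^{n/16}$. The algorithm works in any finite lattice. We also show that the known quadratic certificates are asymptotically optimal even when $m$ is much larger than $n$.

## 1 Introduction

The algorithm of Angluin, Frazier, and Pitt [1] learns a Horn formula with $m$ implications over $n$ variables using $O(m^2n)$ membership and equivalence queries. Arias and Balcázar [2] extended it to lattices of height $h$, with $O(hm^2)$ queries. Both algorithms are *strongly proper*: no hypothesis has more than $m$ implications.

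For $m>n$, the certificates of [3] give a lower bound of $\Omega(mn)$ queries, and [2] raises the problem of closing the gap. To our knowledge the upper bound has not been improved in this range, even for strongly proper learners with unlimited time. The general conversion of certificates into algorithms [7, 8] does worse. Halving uses only $O(mn)$ queries, but its hypotheses are unrestricted. Bshouty, Goldman, Hancock, and Matar [5] save equivalence queries at the price of additional membership queries, whereas we count both kinds.

This paper makes three contributions. First, we improve the learning theorem of [2]. If the lattice is coded by $n$-bit vectors, we learn in expected polynomial time with an expected
$$O\Big(m^2\min\Big\{h,\ \frac{n\log\log m}{\log m}\Big\}\Big)$$
queries. With more time the factor $\log\log m$ disappears, and on tall lattices the saving over $hm^2$ reaches $\sqrt m$. Second, we prove a matching lower bound, so that the randomized query complexity of strongly proper Horn learning is $\Theta(m^2n/\log m)$ for $n\le m\le2^{n/16}$. Third, we close the gap between $\Omega(mn)$ and $O(m^2)$ left in [2] for the certificate size.

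The earlier algorithms compare each negative counterexample with up to $m$ stored examples. Ours lets an online predictor guess which comparisons matter, acts on the guess provisionally, and checks it only occasionally.

Several ingredients come from earlier work. The bound on the number of stored examples rests on the invariant of [2]. Trading one kind of prediction mistake for the other is studied in [9], and unbalanced halving arguments appear in [5, 7]. The two updates of our efficient predictor are suggested by the hypergraph container method [4, 6, 12]. The lower bound reduces from learning a partition by same-cluster queries, for which bounds of the type we need are known [10, 11]. We include proofs of all the facts used.

## 2 Preliminaries

Let $\mathcal L$ be a finite lattice with top $\top$ and height $h$. The target is a subset that contains $\top$ and is closed under meet. Its elements are *positive* and the others are *negative*. An element $y$ *respects* a pair $(\alpha,\beta)$, where $\alpha\le\beta$, if $\alpha\le y$ implies $\beta\le y$. A *subbasis* is a set of pairs, and represents the elements that respect them all. The *cost* $m$ of the target is the least size of a subbasis for it. One pair per negative element suffices, so $m\le|\mathcal L|$. Logarithms are binary.

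A membership query returns the label of an element. An equivalence query presents a subbasis and receives either "yes" or a misclassified element. The target is fixed, but the teacher may choose counterexamples using everything that has happened so far.

Definite Horn formulas correspond to $\mathcal L=\{0,1\}^n$, with pairs as implications. For general Horn formulas we add a new top above the cube and read $(\alpha,\top)$ as $\alpha\to\mathrm{false}$. One extra bit, set only on the new top, codes this lattice so that meet is still bitwise conjunction.

Say that $y$ *clears* $w$ if some positive *witness* $z$ satisfies $w\wedge y\le z\le y$. The next lemma collects the arguments behind Lemmas 2 and 3 of [2].

**Lemma 1.**

(a) *A positive element clears every element.*

(b) *If $y$ clears $w$, it clears every $w'\le w$.*

(c) *If $y$ and $y'$ clear $w$, so does $y\wedge y'$.*

(d) *If $v_1,\dots,v_t$ are negative and $v_j$ clears $v_i$ whenever $i<j$, then $t\le m$.*

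*Proof.* For (a), the element is its own witness. For (b), keep the witness. For (c), take the meet of the witnesses. For (d), suppose that $v_i$ and $v_j$, with $i<j$, violate the same pair $(\alpha,\beta)$ of a subbasis of the target. Their witness is positive and above $\alpha$, hence above $\beta$. Then $\beta\le v_j$, a contradiction. □

A *predictor* answers 0 or 1 on each $y\in\mathcal L$, as a guess of whether $a\le y$ for a hidden element $a$. It asks no queries, and its answers change only when a mistake is reported to it. A report $(y,1)$, on an element where it answers 0, is a *miss*. A report $(y,0)$, on an element where it answers 1, is a *false alarm*.

A sequence of reports is *consistent* if some $a$ is below all the misses and below none of the false alarms. An *$(A,B)$-predictor* has at most $A$ misses and $B$ false alarms in every consistent sequence.

## 3 The Algorithm

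The algorithm works in phases $M=2,4,8,\dots$. Each phase starts from scratch and maintains a sequence of *slots*, numbered $1,\dots,t$ by their current positions. Initially $t=0$, and the next phase starts as soon as $t>M$. Put $k=\lceil\sqrt M\rceil$.

Slot $i$ holds:

- elements $x_i\le w_i\le c_i$, where $x_i$ and $w_i$ are negative and $c_i$ is positive;
- its own copy of a predictor, with a record of reports;
- a list $S_i$ of at most $k$ counterexamples assigned to it provisionally.

The *new slot for $v$* has $x_i=w_i=v$, $c_i=\top$, a fresh predictor, and an empty record and list. The hypothesis is
$$H=\{(u_i,c_i):1\le i\le t\},\qquad u_i=x_i\wedge\bigwedge S_i .$$

An element $y$ *passes* slot $i$ if $c_i\le y$ or $w_i\wedge y$ is positive. Otherwise the slot *catches* $y$. This test takes at most one query. Slot $i$ *suspects* $y$ if $c_i\not\le y$ and its predictor answers 1 on $y$.

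A phase is a sequence of rounds, which use the following procedures. Ending a round abandons all calls in progress.

**Split$(i;v,v')$.** Replace slot $i$ by the new slots for $v$ and $v'$, in this order. End the round. The two slots *descend* from the old one; we take descent to be reflexive and transitive.

**Teach$(i,y,b)$.** Add $(y,b)$ to the record of slot $i$. If the record contains some $(v,0)$ with $x_i\le v$, call Split$(i;x_i,w_i)$. Otherwise report $(y,b)$ to the predictor.

**Probe$(i,y)$.** If slot $i$ does not suspect $y$, return false. If it does, test $y$ against it. If $y$ is caught, return true. If $y$ passes, call Teach$(i,y,0)$ and return false.

**Correct$(i,y)$.** *This requires that $i$ be the first slot catching $y$, and that it not suspect $y$.* If $x_i\wedge y$ is positive, call Split$(i;x_i,w_i\wedge y)$. Otherwise set $x_i:=x_i\wedge y$, empty $S_i$, call Teach$(i,y,1)$, and end the round.

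**Lower$(i,z)$.** *This requires that $z$ be positive, that $c_i\not\le z$, and that $x_i\wedge z$ or $w_i\wedge z$ be negative.*

- If $x_i\wedge z$ is positive, call Split$(i;x_i,w_i\wedge z)$.
- If $w_i\wedge z$ is positive, call Split$(i;x_i\wedge z,w_i)$.
- Otherwise replace $x_i,w_i,c_i$ by their meets with $z$, empty $S_i$, and end the round.

**Verify$(j)$** tries to make the assignments in $S_j$ permanent.

**V1.** While some slot $i<j$ suspects some $y\in S_j$, and $(i,y)$ has not yet been probed in this call, run Probe$(i,y)$. If a probe returns true, consider the moment when $y$ was placed in $S_j$. Slot $i$ descends from a slot that then preceded $j$. Let $w,c$ be the values that slot had at that moment; they are saved with $y$.

- If $c\le y$, call Lower$(i,c)$.
- Otherwise, if $w\wedge y$ is positive, call Lower$(i,w\wedge y)$.
- Otherwise *delete* $y$ from $S_j$ and end the round.

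**V2.** Write $S_j=(y_1,\dots,y_r)$ and $s_a=y_1\wedge\dots\wedge y_a$, with $s_0=\top$. Find the largest $a$ such that $x_j\wedge s_a$ is negative. Test $s_a$, and also $y_{a+1}$ if $a<r$, against all slots before $j$. If either is caught, find a member $y$ of $S_j$ caught by the same slot, find the first slot $i$ catching $y$, and call Correct$(i,y)$.

**V3.** If $a<r$, call Split$(j;x_j\wedge s_a,w_j\wedge y_{a+1})$. Otherwise *commit*: set $x_j:=u_j$, empty $S_j$, and return.

One round proceeds as follows.

```
if some list S_j has length k:
    Verify(j)
else if EQ(H) answers yes:
    stop and output H
else if the counterexample z is positive:
    choose j such that z violates (u_j, c_j)
    if x_j ∧ z or w_j ∧ z is negative: Lower(j, z)
    else: Verify(j); Split(j; x_j, w_j)
else:                          /* negative counterexample y */
    run Probe(1,y), Probe(2,y), ... until one returns true
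    let j be its index, or t+1 if none does
    if j = t+1, or otherwise with probability 1/M:    /* audit */
        test y against all slots before j
        if one catches y: Correct(i, y) for the first such i
    if j = t+1: append the new slot for y
    else: place y at the end of S_j
```

## 4 The Correctness Proof

The algorithm outputs only a hypothesis that the teacher has accepted. We must show that its steps are well defined, that $t\le m$, and that it asks few queries.

**Lemma 2.** *An element that passes slot $i$ clears $w_i$. The elements that pass slot $i$ include $\top$ and are closed under meet.*

*Proof.* The witness is $c_i$ or $w_i\wedge y$, and $\top$ passes because $c_i\le\top$. Suppose $y$ and $y'$ pass. If both are above $c_i$, so is their meet. If only $y$ is, then $w_i\wedge y\wedge y'=w_i\wedge y'$ is positive. If neither is, then $w_i\wedge y\wedge y'$ is a meet of two positive elements. □

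In particular, the member $y$ sought in V2 exists.

### 4.1 Invariant

**Lemma 3.** *Whatever the predictors answer, all calls meet their requirements and the following properties are maintained.*

1. *$x_i\le w_i\le c_i$, with $x_i,w_i$ negative and $c_i$ positive.*
2. *For $i<j$, both $x_j$ and $w_j$ clear $w_i$.*
3. *If $(v,1)$ is in the record of slot $i$, then $x_i\le v$. If $(v,0)$ is, then $w_i\wedge v$ is positive.*
4. *Slot $i$ catches every member of $S_i=(y_1,\dots,y_r)$, and $x_i>x_i\wedge s_1>\dots>x_i\wedge s_r$.*

*Proof.* We use induction along the run.

*Requirements.* Correct$(i,y)$ is called for the first slot catching $y$. If that slot suspected $y$, the probes preceding the audit, or those of V1, would have returned true on $(i,y)$. The call would then not have been reached.

The call to Lower in the main routine plainly meets its requirements. In V1, the argument $z$ is positive and satisfies $w\wedge y\le z\le y$. The $w$-values never increase along descent, so $w_i\le w$, and hence $w_i\wedge z=w_i\wedge y$. Since slot $i$ catches $y$, this element is negative and $c_i\not\le z$.

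*Splits.* By Lemma 1(b), it suffices to check that the arguments $v,v'$ are negative, lie below the $w$-value of the replaced slot, and clear the $w$-values of earlier slots, and that $v'$ clears $v$.

Negativity follows from the tests made, the requirements, and properties 1 and 4. Each argument is the old $x$-value or $w$-value, possibly met with an element that is positive or passes all earlier slots. Lemmas 1 and 2 therefore give the next two conditions.

For the last condition, $v\wedge v'$ is itself positive in Correct, in V3, and in the first case of Lower. In the second case of Lower and in the main routine, the meet of the $w$-value with $z$ is a witness. In Teach, the meet of $w_i$ with the recorded element that triggered the split is a witness, by property 3.

*Other changes.* An appended element has passed every existing slot. Correct, Lower, and a commit replace values by their meets with an element that is positive or passes all earlier slots, after checking the labels. This preserves properties 1 and 2.

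Property 3 holds when an entry is recorded. It persists because $x_i$ only decreases and $w_i$ changes only by meets with positive elements.

Finally, $S_i$ is emptied whenever $x_i$, $w_i$, or $c_i$ changes. When $y$ is placed in $S_i$, it is caught by slot $i$ and respects $(u_i,c_i)$, so $u_i\not\le y$. A deletion only raises the meets that precede later members, and so preserves these non-inequalities. This proves property 4. □

By Lemma 1(d) applied to $w_1,\dots,w_t$, we always have $t\le m$. Thus the algorithm is strongly proper and never leaves the first phase with $M\ge m$.

Moreover, each report to a predictor is a mistake of that predictor. By property 3 and the test in Teach, its reports up to that moment are consistent, with the current $x_i$ as hidden element.

### 4.2 Termination

**Lemma 4.** *With $(A,B)$-predictors, the expected number of rounds and queries in phase $M$ is*
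$$O\big(M^2(A+1)+MB+M^{3/2}h\big).$$
*The same holds for arbitrary predictors if the phase is cut off when one of them exceeds $A$ misses or $B$ false alarms.*

*Proof.* Every split or appended slot increases $t$. So there are at most $M+1$ such events, and $O(M)$ slots are ever created. During its life, a slot undergoes at most:

- $A+1$ calls to Correct, since each reports a miss or splits it;
- $B+1$ probes that ask a query without returning true, since each reports a false alarm or splits it;
- $h+1$ calls to Lower, since each strictly lowers $c_i$ or splits it;
- $h/k$ commits of a list of length $k$, by property 4, and one other commit, which is followed by a split.

Next we count placements and deletions. Call a round *bad* if it reaches the coin toss and some slot before $j$ catches $y$. This is determined before the toss, and a bad round calls Correct with probability $1/M$. There are $O(M(A+1))$ calls to Correct, so the expected number of bad rounds is $O(M^2(A+1))$.

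Step V1 deletes $y$ only if an earlier slot caught it when it was placed. Hence there are no more deletions than bad rounds. Every other placed element stays until its list is emptied, its slot is split, or the phase ends. Each such event removes at most $k$ elements from a list, so these elements number $O(kM(A+h+1))$.

Every round but the last contains a split, an appended slot, a call to Correct or Lower, a commit, a placement, or a deletion. The expected number of rounds is therefore $O(M^2(A+1)+M^{3/2}h)$.

It remains to count queries. Probes that do not return true cost $O(M(B+1))$ in all. An execution of V2, or an audit with $j=t+1$, costs $O(M)$. It is followed by a call to Correct, a split, a commit, or an appended slot, so these steps cost $O(M^2(A+1+h/k))$ in all. A random audit costs at most $M$ and has probability $1/M$, contributing at most one expected query per round. Each round asks $O(1)$ other queries. Summing gives the bound. □

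### 4.3 Predictors

In Lemma 4 a miss is $M$ times as expensive as a false alarm. Two standard predictors are available in every lattice.

**Lemma 5.** *There is an $(h,0)$-predictor, and there is a $(2\log|\mathcal L|/\log M,\ \sqrt M\ln|\mathcal L|)$-predictor.*

*Proof.* The first answers 1 on the elements above the meet of its misses. It has no false alarms, and each miss lowers that meet.

The second keeps the nonempty set $V$ of hidden elements consistent with its reports. It answers 1 on $y$ if at least $|V|/\sqrt M$ of them are below $y$. A miss multiplies $|V|$ by at most $1/\sqrt M$, and a false alarm by at most $1-1/\sqrt M$. □

On the cube the second predictor takes exponential time. We replace its counting by linear programming.

Fix an integer $\ell\ge1$ and put $p=1/(6\ell)$. The predictor stores a set $J\subseteq[n]$ and a list $G$ of subsets of $[n]\setminus J$, both initially empty. For $y\in\{0,1\}^n$, let $D$ be the set of zero coordinates of $y$ outside $J$. The updates are:

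- on a false alarm, append $D$ to $G$;
- on a miss, add $D$ to $J$ and replace each $E\in G$ by $E\setminus D$.

If the reports are consistent with $a$, then $a$ is zero on $J$ and has a one in each $E\in G$. In particular, all members of $G$ are nonempty.

For $W\subseteq[n]$, let $\nu(W)$ be the fractional matching number of the members of $G$ contained in $W$. This is the largest total of nonnegative weights on these members such that each coordinate carries weight at most 1. The function $\nu$ is monotone, $\nu(\emptyset)=0$, and removing one coordinate from $W$ lowers it by at most 1.

Let $W$ contain each coordinate independently with probability $p$, and define
$$\delta(D)=\mathbb E\big[\nu(W\cup D)-\nu(W\setminus D)\big].$$
If $|D|>\ell$, the predictor answers 0. Otherwise it estimates $\delta(D)$ and answers 1 exactly when the estimate is at most $1/2$. It stores its answers until the next report.

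**Lemma 6.** *If all estimates have error at most $1/6$, this is a $(2n/\ell,\ 3n(6\ell)^{\ell-1})$-predictor.*

*Proof.* Consider $\Phi=\mathbb E\,\nu(W)$, which lies between $0$ and $\mathbb E|W|=pn$. Primes denote values after a report.

On a false alarm, $D$ is nonempty, $|D|\le\ell$, and $\delta(D)\le2/3$. We have $\nu'(W)\ge\nu(W)$ for all $W$. If $D\subseteq W$, giving weight 1 to $D$ shows that $\nu'(W)\ge\nu(W\setminus D)+1$. Conditioning on $D\subseteq W$ yields
$$\Phi'-\Phi\ \ge\ p^{|D|}\big(1-\delta(D)\big)\ \ge\ p^\ell/3 .$$

On a miss, a fractional matching inside $W\cup D$ becomes one inside $W$ when $D$ is removed from its members. So $\nu'(W)\ge\nu(W\cup D)\ge\nu(W)$, and $\Phi$ does not decrease. If $|D|\le\ell$, then $\delta(D)\ge1/3$. Since $\nu(W)\le\nu(W\setminus D)+|W\cap D|$, we obtain
$$\Phi'-\Phi\ \ge\ \delta(D)-p|D|\ \ge\ 1/6 .$$

Hence there are at most $3pn/p^\ell=3n(6\ell)^{\ell-1}$ false alarms, and at most $6pn=n/\ell$ misses with $|D|\le\ell$. Every other miss adds more than $\ell$ coordinates to $J$, so there are at most $n/\ell$ of those. □

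The random variable defining $\delta(D)$ lies in $[0,\ell]$, and one sample requires solving two linear programs of polynomial size. For the $s$-th estimate in a phase we average $O(\ell^2\log(s+1))$ fresh samples. By Hoeffding's inequality, its error then exceeds $1/6$ with probability at most $1/(4s^2)$. All estimates of the phase are therefore accurate with probability at least $1/2$.

If a predictor exceeds the bounds of Lemma 6, we restart the phase. The expected number of attempts is at most two, and Lemma 4 applies to each.

### 4.4 Final Analysis

**Theorem 1.** *Let $\mathcal L$ be a finite lattice of height $h$, and let the target have unknown cost $m\ge4$. With suitable predictors, the algorithm identifies the target with probability 1, uses hypotheses of at most $m$ pairs, and achieves the following bounds in expectation.*

(a) *If the elements of $\mathcal L$ are coded by $n$-bit vectors, with bitwise conjunction as meet, it takes time polynomial in $m$ and $n$, and the number of queries is*
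$$O\Big(m^2\min\Big\{h,\ \frac{n\log\log m}{\log m}\Big\}\Big).$$

(b) *For any $\mathcal L$, it takes time polynomial in $|\mathcal L|$, and the number of queries is*
$$O\Big(m^2\min\Big\{h,\ \frac{\log|\mathcal L|}{\log m}\Big\}+m^{3/2}h\Big).$$

*Proof.* Only phases with $M<2m\le2|\mathcal L|$ occur.

For (a), in phase $M$ take the largest $\ell$ with $(6\ell)^{\ell-1}\le\sqrt M$. Then $\ell=\Theta(\log M/\log\log M)$ for large $M$, and $\ell=O(n)$. Apply the predictor of Lemma 6 to the codes. It has $A=2n/\ell$ and $B\le3n\sqrt M$. As $h\le n$, Lemma 4 gives $O(M^2n/\ell)$ queries. If $h<n/\ell$, use instead the first predictor of Lemma 5, which gives $O(M^2h)$. Lemma 4 also bounds the number of rounds, and each round needs polynomially many lattice operations and predictions.

For (b), use in each phase the predictor of Lemma 5 with the smaller bound on misses. For the second predictor, $MB=M^{3/2}\ln|\mathcal L|=O(M^2\log|\mathcal L|/\log M)$.

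In both cases the sum over the phases is within a constant factor of the bound at $M=m$. □

For Horn formulas, (a) gives $O(m^2n\log\log m/\log m)$ queries and (b) gives $O(m^2n/\log m)$. On a grid $\{0,\dots,K\}^d$ with $K\ge m$, part (b) gives $O(hm^{3/2})$.

## 5 Lower Bounds

Take $r$ *blocks* of $q$ *tokens* each. An *arrangement* $\pi$ partitions the tokens into $q$ *rows*, each with one token from every block. We will associate a lattice element $e_\tau$ with each token, and write $e_C=\bigwedge_{\tau\in C}e_\tau$ for nonempty sets $C$ of tokens.

**Lemma 7.** *Let $q\ge30$ and $r\ge2$. Suppose that each arrangement has a target such that*

(i) *$e_C$ is negative exactly when $C$ lies within a row;*

(ii) *the labels of elements not of the form $e_C$ do not depend on the arrangement.*

*Then any randomized learner that identifies these targets with hypotheses of at most $rq/2$ pairs asks $\Omega(rq^2)$ expected queries for some target and teacher.*

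*Proof.* At the price of one query, assume that the learner ends with a successful equivalence query. Put $K=\lceil rq/2\rceil$.

The teacher keeps a partition of the tokens into classes, initially singletons. To *compare* two classes, it checks whether they lie in the same row, and merges them if so. After $K$ merges it answers in any truthful way. Until then there are more than $rq/2$ classes, and it proceeds as follows.

On a membership query for $e_C$, it compares classes meeting $C$ until a comparison fails or $C$ lies in one class. By (i), this determines the answer. By (ii), other membership queries need no comparison.

On an equivalence query, if the hypothesis accepts $e_C$ for a class $C$, the teacher returns that element. Otherwise there are two classes $C,C'$ such that $e_C$ and $e_{C'}$ violate the same pair of the hypothesis. Their meet $e_{C\cup C'}$ violates it too. The teacher compares $C$ and $C'$. On failure it returns $e_{C\cup C'}$, which is positive. On success it repeats the procedure.

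Thus each query causes at most one failed comparison, and the learner cannot finish before $K$ merges.

Fix the learner's coins. Choose $\pi$ by independent uniform bijections from the blocks to the rows, and let $Q=\lfloor Kq/15\rfloor$. With fixed rules for the teacher's choices, each comparison is determined by the outcomes of the previous ones. At most $\binom QK$ outcome sequences end with the $K$-th merge within $Q$ comparisons. Each determines a partition into $rq-K$ classes, all of which must lie within rows.

For a fixed such partition, expose the bijections block by block. A class with two tokens in one block is impossible. Otherwise every token except the first of its class has its row prescribed by earlier blocks, and there are $K$ such tokens. A block meets $\kappa$ prescriptions with probability at most
$$(q-\kappa)!/q!\le(q!)^{-\kappa/q}\le(e/q)^\kappa.$$
So $K$ merges occur within $Q$ comparisons with probability at most
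$$\binom QK\Big(\frac eq\Big)^K\le\Big(\frac{e^2}{15}\Big)^K\le\frac12 .$$
Otherwise at least $Q+1-K\ge Kq/30$ comparisons fail. Averaging over the coins and over $\pi$ completes the proof. □

To realize the tokens in the cube, let $q=2^b$ and $2rb\le n$. Give each block $b$ pairs of *twin* variables. Its tokens are the $2^b$ ways of setting exactly one variable of each twin pair to 1. The vector $e_\tau$ has this pattern on the block of $\tau$ and ones everywhere else.

Let $F$ consist of $rb$ implications, one per twin pair, saying that the two twins together imply all variables of their block. Write $\mathbf 1$ for the all-ones vector.

**Lemma 8.** *Every $e_C$ satisfies $F$. If $R$ has at most one token per block, then $e_R\le e_C$ exactly when $C\subseteq R$. Moreover, the models of $F$ violating $(e_R,\mathbf 1)$ are exactly the $e_C$ with $\emptyset\ne C\subseteq R$.*

*Proof.* On each block, $e_C$ either is all ones or has no twin pair equal to $11$, so it satisfies $F$. The second claim holds because distinct patterns of a block are incomparable. Finally, let $x\ge e_R$ satisfy $F$. On any block where $x$ differs from $e_R$, it has a twin pair $11$ and is therefore all ones. Hence $x=\mathbf 1$ or $x=e_C$ with $C\subseteq R$. □

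**Theorem 2.** *Consider randomized learners for targets of cost at most $m$, using hypotheses of at most $m$ pairs.*

(a) *For Horn formulas with $n\le m\le2^{n/16}$, the optimal worst-case expected number of queries is $\Theta(m^2n/\log m)$.*

(b) *For all $h\ge3$ and $m\ge30$, some lattice of height $h$, with $\log|\mathcal L|=\Theta(h\log m)$, requires $\Omega(hm^2)$ queries.*

*Proof.* (a) The upper bound is Theorem 1(b). For the lower bound take $b=\lfloor\log(m/2)\rfloor$ and $r=\lfloor n/(2b)\rfloor$. Then $m/4<q\le m/2$ and $r\ge8$, so $rq/2\ge m$. The target for $\pi$ consists of $F$ and the pairs $(e_R,\mathbf 1)$ for its rows $R$. Its cost is at most $rb+q\le m$. Lemma 8 gives (i) and (ii), and Lemma 7 gives $\Omega(rq^2)=\Omega(m^2n/\log m)$ queries.

(b) Let $r=h-1$ and $q=m$. Order the partial functions from $[r]$ to $[q]$ by putting $f\le g$ when $f$ extends $g$, and add a bottom element. This lattice has height $h$ and $(q+1)^r+1$ elements. The elements $e_\tau$ are the functions defined at a single point, with one block per point. The subbases $\{(e_R,\top):R\text{ a row}\}$ satisfy (i) and (ii), and $rq/2\ge m$. Lemma 7 applies. □

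Part (b) shows that an improvement of the $O(hm^2)$ bound must use some parameter besides $h$ and $m$, as Theorem 1 does.

## 6 Certificates

Let $f$ be a Horn function of cost greater than $m$. A *certificate* for $f$ is a set of assignments on which no Horn function of cost at most $m$ agrees with $f$. Theorem 2 of [2] provides one of size $\binom{m+1}2+m+1$. The tokens show that quadratic size is necessary even with logarithmically many variables.

**Theorem 3.** *Let $b=\lceil\log(m+1)\rceil\ge2$, and let $r\ge2$ satisfy $2rb\le n$ and $rb\le m$. Some Horn function of cost $m+1$ on $n$ variables has no certificate smaller than*
$$\Big(1-\frac1r\Big)\binom{m+1-rb}{2}.$$

*Proof.* Choose a set $U$ of $m+1-rb$ tokens, spread as evenly as possible over the $r$ blocks. Let $f$ be given by $F$ and the pairs $(e_\tau,\mathbf 1)$ for $\tau\in U$. By Lemma 8, the only negative models of $F$ are these $e_\tau$.

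We first check that the cost is $m+1$. List the $rb$ vectors whose ones form exactly one twin pair, followed by the $e_\tau$ with $\tau\in U$. All are negative. The meet of two of them is positive, except when one is a twin vector and the other is an $e_\tau$ from a different block. In that case, the vector with ones exactly on the block of the twins witnesses that $e_\tau$ clears the twin vector. Lemma 1(d) gives the claim.

Now take $\sigma,\tau\in U$ from different blocks, and replace their two pairs by $(e_\sigma\wedge e_\tau,\mathbf 1)$. The result has cost at most $m$. By Lemma 8 it differs from $f$ only at $e_\sigma\wedge e_\tau$, so every certificate contains this assignment. Distinct choices of $\{\sigma,\tau\}$ give distinct assignments, and there are at least $(1-1/r)\binom{|U|}2$ choices. □

With $r=2$, the certificate size is $\Theta(m^2)$ whenever $4\lceil\log(m+1)\rceil\le n$. If $m\to\infty$ and $\log m=o(n)$, letting $r$ grow slowly shows that it is $(1+o(1))m^2/2$.

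Two questions remain open. We do not know whether the factor $\log\log m$ can be removed in polynomial time, or whether a deterministic strongly proper learner attains the bounds of Theorem 1.
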